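# Binary Perturbations Are Enough: The Sharp Minimax Value of Image Immunization under an Unknown Resize

Claude

*Autonomous unpublished manuscript*

**Abstract.** A perturbation that protects a photo from editing has to work after a downscaling whose factor is unknown. For a range of factors of ratio $S$, Guo et al. place the best worst-case protection between $w/(2(\ln S+w))$ and $C_g/\ln S$, where $w$ and $C_g$ describe the editor's frequency response. Their constants do not match, and their lower bound replaces the $\ell_\infty$ budget by an energy budget. We prove that under the actual $\ell_\infty$ budget the value is $C_g/(\ln S+O(1))$, with explicit bounds on the additive term. Perturbations with values $\pm\epsilon$ attain this rate, and on a large enough photo one such perturbation serves all editors that share a frequency band. For every range, the $\ell_\infty$ value is at least $8/\pi^2$ times the energy value. We show that this factor is optimal through a sharp inequality between the $L^1$ and $L^2$ norms of planar Laplace eigenfunctions. We also compute the energy value exactly for low-pass editors.

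**Index Terms.** Image immunization, scale robustness, minimax value, binary random fields.

## I. Introduction

Although a protective perturbation is added to a full-size photo, the editor that it is meant to disrupt receives a reduced copy. Guo et al. [1] model this as a worst case over the downscaling factor $s\in[s_{\min},s_{\max}]$. They let $\rho_s$ be the squared effect of the perturbation at scale $s$, relative to the best effect that its energy could have there.

Their main theorem [1, Theorem 5] has two parts. Every perturbation has $\min_s\rho_s\le C_g/\ln S$, where $S=s_{\max}/s_{\min}$ and $C_g$ is the mass of the normalized squared frequency response on a logarithmic axis. Conversely, some spectrum of energy $\epsilon^2$ achieves $w/(2(\ln S+w))$, where $w$ is the log-width of an interval on which that response is at least $1/2$.

Three questions remain:

1. **What is the leading constant?** The two bounds differ asymptotically by the factor $2C_g/w$, which can be arbitrarily large.
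2. **What is achievable under $\|\delta\|_\infty\le\epsilon$?** A perturbation of full energy must then equal $\pm\epsilon$ at every pixel, and such images cannot have arbitrary spectra.
3. **Does the answer hold on a finite pixel grid?** The construction in [1] specifies a spectrum but no image.

We answer all three within the spectral model of [1]. Let $V$ be the minimax value under the $\ell_\infty$ budget for large photos, $V_2$ the value under the energy budget, and $W$ the log-width of the editor's band. Our contributions are the following.

- We improve both sides of the minimax theorem (Theorem 4):
$$\frac{C_g}{\ln S+W+0.42}\le V\le\frac{C_g}{\ln S+\gamma}.$$
Here $\gamma\ge0$ is explicit and approaches $1/9$ for wide ranges of strong downscaling. In particular, $V\sim C_g/\ln S$ for every editor.
- We prove $V\ge(8/\pi^2)V_2$ for every editor and range, and show that $8/\pi^2$ cannot be increased (Theorem 5).
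- We obtain the sharp rate with one binary image for all responses of bounded variation on a given band. The smallest working image only needs a side polylogarithmic in $S$ (Theorem 6).
- We find $V_2$ exactly for low-pass responses and bound it sharply for log-concave ones (Theorems 1 and 2).

## II. Related Work

*a) Immunization under resizing.* PhotoGuard [2] and Mist [3] are standard protections against diffusion models, and expectation over transformation [4] is the usual way to make them tolerate preprocessing. The model that we study is due to [1], as are the ideas of averaging over $\ln s$ and spreading energy over log-frequency. We know of no later improvement of their theorem.

*b) Signals of bounded amplitude.* Gaussian sign rounding keeps a fraction $2/\pi$ of a positive semidefinite relaxation [5], and Manchester [6] applies it to amplitude-constrained input design. Müller, Rojas and Goodwin [7] realize a prescribed spectrum by concatenating sinusoids. Our tiling follows their idea, with square waves in place of sinusoids. Occlusion models are an earlier source of piecewise constant images with approximately scale-invariant spectra [8], [9]. The three-point covariance inequality in our upper bound is classical for random sets [10].

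*c) Optimality of stripes.* Payne and Stakgold [11] use the quantity $f^2+|\nabla f|^2$ to compare the mean of a first eigenfunction with its maximum. Stripes have recently been proved optimal for Ohta–Kawasaki and Yukawa energies [12], also by calibration [13]. Our Lemma 1 is a calibration built on the same quantity and on Bochner's identity. It compares the mean of $|f|$ with the $L^2$ norm, and we have not found it in the literature.

*d) Games on an interval.* The energy problem is a zero-sum game with a translation kernel. Overlap games of this type are solved in [14]. Our solution for monotone kernels rests on the classical renewal equation [15].

## III. Problem Setup

*a) Perturbations.* We treat one channel of an $N\times N$ photo and write $\delta=\epsilon z$ with $z\in[-1,1]^{N\times N}$. Frequencies are in Nyquist units, so they lie in the torus $T=[-1,1]^2$. The spectral density of $z$ is
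$$p_z(\omega)=\frac1{4N^2}\Big|\sum_yz_ye^{-i\pi\omega\cdot y}\Big|^2,\qquad \int_Tp_z=\frac1{N^2}\sum_yz_y^2\le1 .$$
A stationary field $Z$ has spectral measure $\mu$ if $\mathbb E Z(y)Z(y+v)=\int e^{i\pi\omega\cdot v}\mu(d\omega)$.

*b) Editor model.* Following [1], the resize is ideal and the encoder is linearized, with an isotropic transfer function $g$ that has maximum $g^\star$ at $\nu^\star$. Let $h=g^2/g^{\star2}$ be Borel and vanish outside a band $[\nu_-,\nu_+]\subset(0,1]$. For $1\le s_{\min}<s_{\max}$ put
$$C=C_g=\int h(\nu)\frac{d\nu}\nu>0,\qquad L=\ln S,\qquad W=\ln\frac{\nu_+}{\nu_-},$$
$$a=\frac{\nu_-}{s_{\max}},\qquad b=\frac{\nu_+}{s_{\min}}.$$
Only native frequencies with $a\le|\omega|\le b$ matter, and $\ln(b/a)=L+W$.

*c) Objective.* With $s$ ranging over $[s_{\min},s_{\max}]$, define
$$\rho_s(z)=\int_Th(s|\omega|)p_z(\omega)\,d\omega,\qquad V_N=\max_z\min_s\rho_s(z),\qquad V=\sup_NV_N .$$
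Lemma 3 shows that $V=\lim_NV_N$.

*d) Energy relaxation.* For a measure $\mu$ on the axis $x=\ln|\omega|$, write $\rho_s[\mu]=\int h(se^x)\mu(dx)$. The value studied in [1] is
$$V_2=\sup_q\min_s\rho_s[q],$$
where $q$ runs over probability densities on $\mathbb R$. Clearly $V\le V_2$. The uniform density on $[\ln a,\ln b]$ and the averaging argument of [1] give
$$\frac C{L+W}\le V_2\le\frac CL.\tag{1}$$

Atoms can be removed by *smoothing*. Suppose that $\rho_s[\mu]\ge c$ for almost every $s\in[e^{-\eta}s_{\min},e^\eta s_{\max}]$. The convolution of $\mu$ with the uniform law on $[-\eta,\eta]$ is then a density of the same mass, with $\rho_s\ge c$ on the whole original range.

*e) Planar extension.* Given $z$, regard its pixels as unit squares. Tile $\mathbb R^2$ with copies of $z$ multiplied by independent uniform signs, and apply a uniform random shift. The result is a stationary field with $|Z|\le1$. Its spectral density is $p_z(\omega)\prod_i\operatorname{sinc}^2(\pi\omega_i/2)$, where $\operatorname{sinc}t=\sin t/t$. Since $\operatorname{sinc}^2t\ge1-t^2/3$, its spectral measure satisfies
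$$\mu_z(d\omega)\ge\Big(1-\frac{\pi^2|\omega|^2}{12}\Big)p_z(\omega)\,d\omega\qquad\text{on }|\omega|\le1.\tag{2}$$

## IV. Revisiting the Energy Relaxation

We first solve the relaxed problem for two natural classes of editors. We then identify a constraint that the relaxation misses.

### A. The Limitations of Log-Uniform Spreading

The edit response measured in [1] is low-pass. For such responses the optimal spectrum is a renewal measure, which has an atom at one end.

**Theorem 1** (Renewal). *Let $g$ be nonincreasing on its band. Let $X_1,X_2,\dots\ge0$ be independent, with $\mathbb P(X_i>t)=h(\nu_-e^t)$ for almost every $t>0$. Then*
$$\frac1{V_2}=\sum_{j\ge0}\mathbb P(X_1+\dots+X_j\le L).$$

*Proof.* Let $\mathcal U$ be the sum over $j\ge0$ of the laws of $X_1+\dots+X_j$, and let $k(t)=\mathbb P(X_1>t)\mathbf 1_{t\ge0}$. In the variables $u=\ln(s/s_{\min})$ and $y=\ln(\nu_-/s_{\min})-x$, the objective is $\min_{u\in[0,L]}(k*q)(u)$. For $u\ge0$, exactly one $j$ has $X_1+\dots+X_j\le u<X_1+\dots+X_{j+1}$. Hence $k*\mathcal U=\mathbf 1_{[0,\infty)}$.

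*Upper bound.* For every $y$ we have $\int_{[0,L]}k(L-t-y)\,\mathcal U(dt)\le1$. Integrating against $q(y)\,dy$ gives $\mathcal U([0,L])\min_u(k*q)(u)\le1$.

*Construction.* The restriction of $\mathcal U$ to $[0,L+2\eta]$ has convolution $1$ with $k$ on that interval. Translating and smoothing gives $V_2\ge1/\mathcal U([0,L+2\eta])$. Let $\eta\downarrow0$. ∎

A flat band therefore has $V_2=1/(\lfloor L/W\rfloor+1)$. The power law $h(\nu)=(\nu/\nu_-)^{-1/c}$ on a band with $W>L$ has $V_2=c/(L+c)$.

**Theorem 2** (Log-concave transfer). *If $\ln g$ is a concave function of $\ln\nu$ on the band, then $V_2\ge C/(L+C)$.*

*Proof.* Put $k(t)=h(\nu^\star e^t)$, $C_+=\int_0^\infty k$ and $C_-=\int_{-\infty}^0k$. Since $k$ is log-concave and $k(0)=1$, we have $k(u+t)\le k(u)k(t)$ whenever $ut\ge0$. Thus, for $u\in[0,L]$,
$$\int_u^\infty k\le C_+k(u),\qquad\int_{-\infty}^{u-L}k\le C_-k(u-L).$$
Let $\mu$ be Lebesgue measure on $[0,L]$ plus atoms of mass $C_+$ at $0$ and $C_-$ at $L$. It has mass $L+C$, and
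$$(k*\mu)(u)=\int_{u-L}^uk+C_+k(u)+C_-k(u-L)\ge C\qquad(0\le u\le L).$$
Change variables as in Theorem 1, with $\nu^\star$ in place of $\nu_-$. Apply the construction with $L+2\eta$ in place of $L$, smooth, and let $\eta\downarrow0$. ∎

Power laws with $W\to\infty$ show that this bound is sharp for every $L$ and $C$.

### B. The Limitations of the Energy Budget

An energy budget allows all the energy to lie on a thin ring of frequencies. A square wave places a fraction $8/\pi^2$ there. We show that no bounded planar pattern does better as the ring becomes thin, even if it combines many directions.

**Lemma 1** (Calibration). *Let $f$ be a smooth stationary random field on $\mathbb R^2$ such that $f$ and its derivatives up to order three are bounded by a constant. With $r=\Delta f+f$,*
$$\mathbb E|f|\le\frac1\pi\,\mathbb E\big(1+f^2+|\nabla f|^2+r^2\big)+\mathbb E|r|.\tag{3}$$

*Proof.* Put $v=|\nabla f|$ and $A=\sqrt{f^2+v^2}$. Where $A>0$, define $\phi\in[0,\pi/2]$ by $|f|=A\cos\phi$ and $v=A\sin\phi$. Let
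$$\lambda(\phi)=\frac2\pi\cos\phi\,(1-\phi\cot\phi),\qquad\Lambda(\phi)=\int_0^\phi\lambda(\psi)\sin\psi\,d\psi,\qquad Q=2\Lambda+\lambda\cos\phi .$$
We have $0\le\lambda\le\frac2\pi\cos\phi$ and $0\le\Lambda\le\frac1\pi\sin^2\phi$, so
$$\frac\pi2\lambda^2\le Q\le\frac2\pi.\tag{4}$$

*Two vector fields.* Define
$$X=\operatorname{sgn}(f)\Big(\frac{2\phi}{\pi\sin\phi}-1\Big)\nabla f,\qquad Y=(\Delta f\,I-\nabla^2f)\,\frac{\Lambda(\phi)}{\sin^2\phi}\nabla f,$$
and set both to zero where $\nabla f=0$.

As functions of $(f,\nabla f)\in\mathbb R^3$, both $X$ and $(\Lambda/\sin^2\phi)\nabla f$ are homogeneous of degree one and Lipschitz on the unit sphere. For $X$, note that the bracket vanishes at $\phi=\pi/2$, where the sign jumps. Hence $X$ and $Y$ are bounded, Lipschitz and stationary.

By the divergence theorem, the average of $\operatorname{div}(X-Y)$ over a growing square tends to zero. It therefore suffices to prove that, almost everywhere,
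$$|f|-\operatorname{div}(X-Y)\le\frac{1+A^2+r^2}\pi+|r|.\tag{5}$$

Almost everywhere on $\{\nabla f=0\}$, we have $\nabla^2f=0$, $r=f$ and $\operatorname{div}(X-Y)=0$, so (5) holds there. The set $\{f=0,\nabla f\ne0\}$ is null, and $X$ and $Y$ are unchanged under $f\mapsto-f$. We may thus assume $f>0$ and $v>0$.

*Divergences.* Let $n=\nabla f/v$ and let $t$ be a unit vector orthogonal to $n$. Denote the Hessian entries in this frame by $\alpha=f_{nn}$, $\kappa=f_{tt}$ and $\chi=f_{nt}$. Then
$$\nabla v=\alpha n+\chi t,\qquad\operatorname{div}n=\kappa/v,\qquad\alpha=r-f-\kappa .$$

We have $X=Un$ with $U(f,v)=\frac2\pi A\phi-v$. Its partial derivatives are
$$U_f=\tfrac2\pi(\phi\cos\phi-\sin\phi),\qquad U_v=\tfrac2\pi(\phi\sin\phi+\cos\phi)-1.$$
It follows that $|U_v|\le1$, $vU_f-fU_v=f-2A/\pi$ and $U/v-U_v=-\lambda$. Therefore
$$\operatorname{div}X=vU_f+\alpha U_v+\frac{U\kappa}v=f-\frac{2A}\pi+U_vr-\lambda\kappa .$$

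Next, $Y=(G/v^2)D$, where $G(f,v)=A^2\Lambda(\phi)$ and $D=(\Delta f\,I-\nabla^2f)\nabla f=v(\kappa n-\chi t)$. Bochner's identity reads
$$\operatorname{div}D=(\Delta f)^2-|\nabla^2f|^2=2(\alpha\kappa-\chi^2).$$
Direct differentiation gives $G_v=vQ$ and $G_f=Qf-A\lambda$. Therefore
$$\operatorname{div}Y=G_f\kappa+\frac{G_v}v(\alpha\kappa-\chi^2)=-A\lambda\kappa+Q(r\kappa-\kappa^2-\chi^2).$$

*Completing squares.* The two formulas yield
$$f-\operatorname{div}(X-Y)=\frac{2A}\pi-U_vr+(1-A)\lambda\kappa+Qr\kappa-Q\kappa^2-Q\chi^2 .$$
By (4),
$$(1-A)\lambda\kappa\le\frac{(1-A)^2}\pi+\frac{Q\kappa^2}2,\qquad Qr\kappa\le\frac{r^2}\pi+\frac{Q\kappa^2}2 .$$
Since $2A+(1-A)^2=1+A^2$, inequality (5) follows. ∎

If $\Delta f=-f$, then $\mathbb E|\nabla f|^2=\mathbb Ef^2$. Optimizing (3) over multiples of $f$ gives
$$\mathbb E|f|\le\frac{2\sqrt2}\pi(\mathbb Ef^2)^{1/2}.$$
Equality holds for a cosine with uniform phase. The error terms in (3) let us pass from a circle of frequencies to a ring.

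**Theorem 3** (Thin rings). *Let $Z$ be a measurable stationary field on $\mathbb R^2$ with $|Z|\le1$ and spectral measure $\mu$. Every ring $\{a\le|\omega|\le b\}$ with $\ell=\ln(b/a)>0$ has $\mu$-mass at most $8/\pi^2+6\ell$.*

*Proof.* We may assume $\ell<1/4$. Rescale space so that, in angular frequency $\xi$, the ring is $\{||\xi|^2-1|\le\eta\}$ with $\eta=\tanh\ell\le\ell$. Choose a smooth radial multiplier $\psi$ with values in $[0,1]$ that equals $1$ on the ring and vanishes where $||\xi|^2-1|>2\eta$.

Let $f$ be $Z$ filtered by $\frac\pi4\psi$. The filter has a Schwartz kernel, so Lemma 1 applies. With $M=\int\psi\,d\mu\le1$, we have
$$\mathbb E|f|\ge\mathbb E[Zf]=\frac{\pi M}4,\qquad\mathbb E|r|\le\frac{\pi\eta}2,$$
$$\mathbb E(f^2+|\nabla f|^2+r^2)\le\frac{\pi^2M}{16}(2+2\eta+4\eta^2).$$
Substituting in (3) gives $M\le8/\pi^2+5\eta+2\eta^2\le8/\pi^2+6\ell$. The mass of the ring is at most $M$. ∎

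## V. Binary Gratings: Optimal Protection under the Actual Budget

A square wave sends about 19% of its energy to harmonics. Over a wide range of scales, most of those harmonics are still useful to some editor. Our construction exploits this in three steps.

*a) Gratings use the full budget.* Draw $x$ from a probability density $q$. Independently, draw a uniform unit vector $\mathbf e$ and a uniform phase $\varphi$. Set
$$Z_y=\operatorname{sgn}\cos(\pi e^x\,\mathbf e\cdot y+\varphi),\qquad y\in\mathbb Z^2 .$$
For odd $k\ge1$ let $\sigma_k=8/(\pi^2k^2)$. These weights sum to one. Define the harmonic transform $\tilde q(x)=\sum_{k\text{ odd}}\sigma_kq(x-\ln k)$.

*b) Extra weight supplies the missing harmonics.* The lowest frequencies of an interval receive no harmonics from below. To compensate, for $I=[x_0,x_0+\ell]$ let
$$q_I(x)=\big(1+\tau(x-x_0)\big)\mathbf 1_I(x),\qquad\tau(t)=\sum_{k\text{ odd},\ \ln k>t}k^{-2},$$
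and put
$$\beta=\int_0^\infty\tau(t)\,dt=\sum_{k\text{ odd}}\frac{\ln k}{k^2}=0.418\ldots$$

*c) Tiles produce a single image.* Cut each side of the photo into $n$ intervals of length $m=\lfloor N/n\rfloor$ or $m+1$. Fill each of the $n^2$ tiles with an independent copy of $Z$, multiplied by an independent uniform sign.

**Lemma 2** (Harmonics). *The field $Z$ is stationary and has a $2\mathbb Z^2$-periodic spectral density $P$ with*
$$P(\omega)\ge\frac{\tilde q(\ln|\omega|)}{2\pi|\omega|^2}\qquad(\omega\in\mathbb R^2\setminus\{0\}).\tag{6}$$
*Moreover, $\tilde q_I\ge1$ on $I$ and $\int q_I\le\ell+\beta$.*

*Proof.* Given $x$ and $\mathbf e$, the Fourier series of a square wave shows that the covariance at lag $v$ is $\sum_k\sigma_k\cos(\pi ke^x\,\mathbf e\cdot v)$. The spectral measure is therefore the law of $ke^x\mathbf e$, with $k$ drawn from $(\sigma_k)$, reduced modulo $2\mathbb Z^2$. Before reduction, its density is the right side of (6). Reduction adds nonnegative translates, which proves (6).

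The function $\tau$ is nonincreasing, and $1+\tau\le\pi^2/8$ on $[0,\infty)$. For $t\in[0,\ell]$ this gives
$$\tilde q_I(x_0+t)\ge(1+\tau(t))\sum_{\ln k\le t}\sigma_k=(1+\tau(t))\Big(1-\frac{8\tau(t)}{\pi^2}\Big)\ge1 .$$
The bound on the mass follows from the definition of $\beta$. ∎

**Lemma 3** (Tiling). *Apply step (c) to any stationary field on $\mathbb Z^2$ with $|Z|\le1$ and spectral density $P$. The resulting image $z$ has these properties.*

1. *$\mathbb Ep_z=P*F$, where $F$ is a probability density on $T$ with $\int_{|\xi|>t}F\le3/(mt)$.*
2. *$\operatorname{Var}\int_THp_z\le9/n^2$ for every Borel $H:T\to[0,1]$.*
3. *$\liminf_NV_N\ge\min_s\int_Th(s|\omega|)P(\omega)\,d\omega$. If $Z$ is binary, binary images suffice for this bound.*

*In particular, $V=\lim_NV_N$.*

*Proof.* Write $z=\sum_i\varsigma_iz_i$, where $\varsigma_i$ is the sign and $z_i$ is the content of tile $i$.

*Part 1.* The signs cancel the cross terms in expectation. Hence $F$ is the area-weighted average, over tiles, of products of two Fejér densities. Each factor is at most $1/(2m\xi_j^2)$ on $[-1,1]$. A union bound over the two coordinates gives the tail $2\sqrt2/(mt)$.

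*Part 2.* We have $\int Hp_z=N^{-2}\langle z,\mathsf Hz\rangle$ for a symmetric matrix with $0\preceq\mathsf H\preceq I$. Each tile occupies a fraction $\alpha_i\le4/n^2$ of the photo.

The diagonal terms $N^{-2}\langle z_i,\mathsf Hz_i\rangle$ are independent and lie in $[0,\alpha_i]$. Their sum has variance at most $\sum\alpha_i^2/4\le1/n^2$.

Conditionally on the $z_i$, the off-diagonal sum has mean zero. Its second moment is
$$\frac2{N^4}\sum_{i\ne j}\langle z_i,\mathsf Hz_j\rangle^2\le\frac2{N^4}\max_i\|z_i\|^2\sum_j\|\mathsf Hz_j\|^2\le\frac8{n^2},$$
by Bessel's inequality for the orthogonal vectors $z_i$.

*Part 3.* Fix $m$ and take $n=\lfloor N/m\rfloor$ with $N\to\infty$. The inequality $\mathbb E|\sum\varsigma_ic_i|^4\le3(\sum|c_i|^2)^2$ gives $\mathbb E\|p_z\|_2^2\le(m+1)^4$. Thus $\|p_z\|_2\le2(m+1)^2$ with probability at least $3/4$.

The functions $H_s=h(s|\cdot|)$ form a compact subset of $L^2(T)$, since dilation is continuous in $L^2$. Take a finite $\eta$-net from this family. By Part 2, with probability tending to one, the integral of each net function against $p_z$ is within $\eta$ of its mean. On both events,
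$$\rho_s(z)\ge\int H_s\,(P*F)-\eta-3(m+1)^2\eta\qquad\text{for all }s.$$
Let $\eta\to0$ and then $m\to\infty$. Part 1 gives $\|P*F-P\|_1\to0$, which proves Part 3.

Finally, randomly signed and shifted copies of any fixed image $z$ form a stationary field on $\mathbb Z^2$ with density $p_z$. Part 3 then gives $\liminf_NV_N\ge\sup_NV_N$. ∎

Together, the two lemmas show that binary images achieve
$$V\ge\min_s\rho_s[\tilde q]\qquad\text{for every probability density }q.\tag{7}$$

### A. Theoretical Analysis of Binary Gratings

**Theorem 4** (Minimax value). *For every transfer function and every range of scales,*
$$\frac C{L+W+\beta}\le V\le\frac C{L+\gamma},\qquad\gamma=\max\Big\{0,\ \frac{(1-S^{-2})^2}9-\frac{b^2}2\Big\}.$$
*The upper bound holds for every photo size. Perturbations with values $\pm\epsilon$ achieve the lower bound as $N\to\infty$.*

*Proof. Construction.* Take $I=[\ln a,\ln b]$ and let $q$ be $q_I$ normalized. Lemma 2 gives $\tilde q\ge1/(L+W+\beta)$ on $I$. For every $s$ in the range, $x\mapsto h(se^x)$ is supported in $I$ and has integral $C$. Now apply (7).

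*Upper bound.* By (1), only the second expression in $\gamma$ needs proof. Fix $z$, and let $Z$ be its planar extension.

Any numbers $Z_0,Z_1,Z_2\in[-1,1]$ satisfy $Z_0Z_1+Z_1Z_2-Z_0Z_2\le1$, as one checks at the vertices of the cube. Apply this to $Z(0),Z(v),Z(2v)$, take expectations, and average over the direction of $v$. Combining the result with $\mu_z(\mathbb R^2)\le1$ gives, for all $t>0$,
$$\int K(t|\omega|)\,\mu_z(d\omega)\le1,\qquad K(u)=\frac35+\frac25\big(2J_0(u)-J_0(2u)\big),\tag{8}$$
where $J_0$ is the Bessel function. We need three properties of $K$.

- $K\ge0$. This is immediate if $J_0(u)\ge0$. Otherwise $u$ and $2u$ lie beyond the first zero of $J_0$, where $|J_0|<1/2$.
- $K\le6/5$, because $2\cos\theta-\cos2\theta\le3/2$.
- $K(3y/2)\ge1+\frac9{20}(y^2-y^4)$ for $0\le y\le1$. Indeed, the alternating power series gives $2J_0(u)-J_0(2u)\ge1+u^2/2-7u^4/32$ for $0\le u\le3/2$.

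Put $\bar\rho_s=\int h(s|\omega|)\mu_z(d\omega)$. Substituting $\nu=s|\omega|$ and using (8), we obtain
$$\int_0^\infty K\Big(\frac{3s_{\min}}{2s}\Big)\bar\rho_s\frac{ds}s=\int h(\nu)\int K\Big(\frac{3s_{\min}|\omega|}{2\nu}\Big)\mu_z(d\omega)\frac{d\nu}\nu\le C .$$
For $s$ in the range, write $y=s_{\min}/s$. Only frequencies $|\omega|\le by$ contribute at scale $s$, so (2) gives $\bar\rho_s\ge(1-\pi^2b^2y^2/12)\rho_s(z)$. Since $K\ge0$, the scales outside the range can be discarded:
$$\begin{aligned}C&\ge\min_s\rho_s(z)\int_{1/S}^1K(3y/2)\Big(1-\frac{\pi^2b^2y^2}{12}\Big)\frac{dy}y\\&\ge\min_s\rho_s(z)\Big(L+\frac9{80}(1-S^{-2})^2-\frac{\pi^2b^2}{20}\Big).\end{aligned}$$
Finally, $9/80>1/9$ and $\pi^2/20<1/2$. ∎

Thus $V\sim C/\ln S$ and $V/V_2\to1$ as $S\to\infty$.

Both additive terms in the lower bound are needed. For a flat band with $L$ a multiple of $W$, Theorem 1 gives $V\le C/(L+W)$. Letting $W,b\to0$ and $S\to\infty$ in the upper bound shows that $\beta$ cannot be replaced by any number below $1/9$.

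The next result covers narrow ranges as well.

**Theorem 5** (Price of the $\ell_\infty$ budget). *We always have $V\ge(8/\pi^2)V_2$. If $b<1$, then also*
$$V\le\frac{8/\pi^2+6(L+W)}{1-b^2}\,V_2 .$$
*Hence the infimum of $V/V_2$ over all editors and ranges is exactly $8/\pi^2$.*

*Proof.* The lower bound follows from (7) and $\tilde q\ge\sigma_1q$.

For the upper bound, let $M$ be the mass of $p_z$ on $\{a\le|\omega|\le b\}$. If $M>0$, the normalized restriction of $p_z$ to this ring is admissible for $V_2$. Hence $\min_s\rho_s(z)\le MV_2$, which is also true when $M=0$. By (2) and Theorem 3,
$$(1-b^2)M\le8/\pi^2+6(L+W).$$
To obtain the infimum, let $L$, $W$ and $b$ tend to zero. ∎

For log-concave responses, the width of the band can be removed from the lower bound.

**Corollary 1** (Log-concave transfer). *Under the hypothesis of Theorem 2,*
$$V\ge\max\Big\{\frac C{L+\beta+\pi^2C/8},\ \frac8{\pi^2}\cdot\frac C{L+C}\Big\}.$$

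*Proof.* The second bound combines Theorems 2 and 5.

For the first, take the measure in the proof of Theorem 2, expressed in the variable $x$. It consists of Lebesgue measure on an interval $I$ and two atoms of total mass $C$. Replace the Lebesgue part by $q_I$ and multiply the atoms by $\pi^2/8$. The new measure has mass at most $L+\beta+\pi^2C/8$, and its harmonic transform dominates the old measure.

Perform this construction for $L+2\eta$ and smooth it, noting that smoothing commutes with the harmonic transform. Normalize, apply (7), and let $\eta\downarrow0$. ∎

We now turn to photos of a given size. Let $\operatorname{TV}(h)$ be the total variation of $h$ on $(0,\infty)$. It equals $2$ for every unimodal response.

**Theorem 6** (Finite photos). *There is an absolute constant $c$ with the following property. Let $\ell=L+W$ and $0<\eta\le\min\{1,\ell\}$, and suppose that*
$$aN\ge c\Big(\frac{1+\ell}\eta\Big)^{9/2}.$$
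*Then a single image $z\in\{\pm1\}^{N\times N}$ satisfies*
$$\rho_s(z)\ge\frac{C_g-\eta\operatorname{TV}(h)}{L+W+\beta+\eta}$$
*for every $s$ in the range and every $g$ supported in $[\nu_-,\nu_+]$.*

*Proof.* Put $\theta=\eta/(10(1+\ell))$ and $I=[\ln a-2\theta,\ln b+2\theta]$. Let $B=\int q_I\le\ell+\beta+4\theta$, and tile gratings drawn from $q_I/B$.

*Mean.* Suppose that $m\ge3/(\theta^2a)$. If $a\le|\omega|\le b$ and $|\xi|\le\theta a$, then $\ln|\omega-\xi|\in I$ and $|\omega-\xi|\le(1+\theta)|\omega|$. Lemma 2 and Part 1 of Lemma 3 give
$$\mathbb Ep_z(\omega)\ge\frac{1-\theta}{2\pi B(1+\theta)^2|\omega|^2}\ge\frac{1-3\theta}{2\pi B|\omega|^2}.$$

*Concentration.* Divide $\{a\le|\omega|\le b\}$ into $J=\lceil\ell/\eta\rceil$ rings $R_j$ of equal log-width $\eta'\in[\eta/2,\eta]$. Each ring has expected energy at least $(1-3\theta)\eta'/B$. Choose the least integer $n>3\sqrt J\,B/(\theta\eta')$.

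By Part 2 of Lemma 3, Chebyshev's inequality and a union bound, some outcome $z$ gives every ring an energy of at least
$$\frac{(1-4\theta)\eta'}B\ge\frac{\eta'}{\ell+\beta+\eta}.$$
The last step uses $4\theta(1+\ell+\beta+\eta)\le\eta$.

We have $n=O(((1+\ell)/\eta)^{5/2})$. The hypothesis on $N$ therefore ensures $m\ge3/(\theta^2a)$ when $c$ is large enough.

*All editors.* The choice of $z$ did not involve $g$. For any $g$ and $s$, comparison of an integral with its lower Riemann sum gives
$$\eta'\sum_j\inf_{\omega\in R_j}h(s|\omega|)\ge C_g-\eta\operatorname{TV}(h).$$
Combining this with the ring energies proves the claim. ∎

For $\ell\ge1$, the choice $\eta=1/\ell$ gives $\rho_s\ge C_g/(\ln S+O_g(1))$ for responses of bounded variation and large $S$. It requires only that the smallest working side $N/s_{\max}$ be at least a constant times $\ell^9/\nu_-$.

*a) Relation to prior work.* The leading constant $C$ in Theorem 4 replaces the $w/2$ of [1]. It is twice as large for a flat band, and about $2/\ln2\approx2.9$ times as large for a power law on a wide band. Compared with generic sign rounding [5], [6], the guaranteed fraction of the energy value rises from $2/\pi$ to the optimal $8/\pi^2$, and it tends to one on wide ranges.

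For log-concave responses the gain over [1] holds at every $S$. If the half-maximum interval extends a log-distance $w_+$ above the peak, then $h(\nu^\star e^t)\ge2^{-t/w_+}$ for $0\le t<w_+$. The same holds on the other side, so $C\ge w/(2\ln2)$. Corollary 1 then gives $V\ge0.58\,w/(L+w)$, under a stricter budget than the one used in [1].

The lower bound of [1] is correct for the energy budget, but it can fail for the $\ell_\infty$ budget. Let $h=1/2$ on a band of log-width $w$, apart from a peak of height one and log-width $w_0$. Averaging over $\ln s$ gives $V_2\le1/2+w_0/L$. If $w_0\ll L\ll w\ll1$ and $b\ll1$, Theorem 5 gives $V\le4/\pi^2+o(1)$, whereas $w/(2(L+w))\to1/2$.

## VI. Examples

The table evaluates Theorems 1 and 5 at $S=4.1$, the range used in [1]. The responses are illustrative functions, and we ran no experiments on editors.

| Response | Lower bound on $V_2$ in [1] | Exact $V_2$ | Our lower bound on $V$ |
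|---|---|---|---|
| Flat band, $W=0.5$ | 0.131 | $1/3$ | 0.270 |
| Flat band, $W=2$ | 0.293 | $1$ | 0.810 |
| $h=(\nu/\nu_-)^{-1/2}$, $W>L$ | 0.248 | 0.586 | 0.475 |

## VII. Conclusion

In the spectral model of [1], the best worst-case protection under the $\ell_\infty$ budget is $C_g/(\ln S+O(1))$, and binary gratings achieve it. Relative to an energy budget, the $\ell_\infty$ budget loses at most a factor $8/\pi^2$. This loss is approached for narrow bands and ranges, and it disappears as the range widens.

The results keep the model's linearized encoder and ideal resize, and they ignore pixel saturation. The size threshold in Theorem 6 is not tuned to practical photos. The smallest constant that can replace $\beta$ in Theorem 4 remains open between $1/9$ and $0.42$.

## References

[1] Z. Guo, Y. Lin, Y. Qian, O. Arandjelović, D. Liu, J. Dong, and C. P. Lau, "Protective perturbations must survive the resize: Scale-robust image immunization against malicious editing," arXiv:2610.07464, 2026.

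[2] H. Salman, A. Khaddaj, G. Leclerc, A. Ilyas, and A. Madry, "Raising the cost of malicious AI-powered image editing," ICML, 2023.

[3] C. Liang and X. Wu, "Mist: Towards improved adversarial examples for diffusion models," arXiv:2305.12683, 2023.

[4] A. Athalye, L. Engstrom, A. Ilyas, and K. Kwok, "Synthesizing robust adversarial examples," ICML, 2018.

[5] Y. Nesterov, "Semidefinite relaxation and nonconvex quadratic optimization," *Optimization Methods and Software*, vol. 9, 1998.

[6] I. R. Manchester, "Input design for system identification via convex relaxation," arXiv:1009.5614, 2010.

[7] C. Müller, C. R. Rojas, and G. C. Goodwin, "Generation of amplitude constrained signals with a prescribed spectrum," *Automatica*, 2012.

[8] D. L. Ruderman, "Origins of scaling in natural images," *Vision Research*, vol. 37, 1997.

[9] A. B. Lee, D. Mumford, and J. Huang, "Occlusion models for natural images: A statistical study of a scale-invariant dead leaves model," *International Journal of Computer Vision*, vol. 41, 2001.

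[10] G. Matheron, "Une conjecture sur la covariance d'un ensemble aléatoire," *Cahiers de Géostatistique*, 1993.

[11] L. E. Payne and I. Stakgold, "On the mean value of the fundamental mode in the fixed membrane problem," *Applicable Analysis*, vol. 3, 1973.

[12] D. Reggiani, "Global minimality of lamellae for isotropic Ohta–Kawasaki and Yukawa energies," arXiv:2610.08485, 2026.

[13] "A calibration approach to lamellar minimizers of the Ohta–Kawasaki and Yukawa energies," arXiv:2612.39434, 2026.

[14] V. J. Baston, F. A. Bostock, and T. S. Ferguson, "The number hides game," *Proceedings of the American Mathematical Society*, vol. 107, 1989.

[15] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed., Wiley, 1971, ch. XI.
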